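\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Population recovery from few visible coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Population recovery asks for an unknown distribution on $k$ binary strings of length $n$, given samples that are only partly observed.
Reading $\lfloor\log_2 k\rfloor+1$ coordinates of each sample is necessary and sufficient to identify the distribution.
However, the best known cost of learning it from a logarithmic number of coordinates is the $k^{O(\log k)}$ bound of Wigderson and Yehudayoff (2012), and the faster algorithms found since then use tests that can involve the whole sample.
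We show that this cost is not inherent.
Our algorithm reads the minimum number of coordinates and reaches $\ell_1$ error $\epsilon$ with $k^{O(\log\log k)}\epsilon^{-2}n\log n$ samples, in time polynomial in that quantity.
With $w$ visible coordinates the exponent is $O(\log(2+\log k/\log w))$, which is constant for $w=k^{\Omega(1)}$.
The support is unknown and the weights may be arbitrarily small.
The main tool is a stability inequality for low-order marginals, which also implies that every bounded function on $k$ points of the hypercube has an interpolant of degree $\lfloor\log_2 k\rfloor$ and coefficient norm $k^{O(\log\log k)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many unsupervised learning problems require a joint distribution to be assembled from samples that are never seen in full.
A respondent answers a few questions of a long survey, a patient takes a few tests, and a user compares a few pairs of items.
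{\em Population recovery} \cite{drwy,wy} is a basic model of this task, related to the earlier study of discrete mixtures \cite{kearns}.
The population consists of $k$ unknown types, each a string in $\{0,1\}^n$, and the learner must find the types and their proportions.
The natural approach is to estimate low-order marginals and solve for the distribution.
Exact marginals of order $\lfloor\log_2 k\rfloor+1$ suffice for this purpose \cite{kahle,maowu}.
The difficulty is conditioning, since a small error in the marginals may become a large error in the proportions.

Wigderson and Yehudayoff \cite{wy} bounded this amplification by $k^{O(\log k)}$, using marginals of order $O(\log k)$.
Their tool was the partial identification graph, and they showed that this framework cannot do better than $k^{\Omega(\log\log k)}$.
Subsequent progress concerned samples in which every coordinate is independently erased or flipped.
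Moitra and Saks \cite{ms} gave a polynomial time algorithm for any constant erasure rate.
For a constant flip rate, Lovett and Zhang \cite{lz} obtained $k^{O(\log\log k)}$, and De, Saks and Tang \cite{dst} obtained a polynomial bound.
The case of unbounded support was analyzed in \cite{psw,dos}.
These algorithms all use functions of many coordinates of a single sample.
In particular, \cite{lz,dst} first apply a Hamming distance test to the noisy sample, which suppresses the types farther than some radius $r$ from a target type.
Inside that radius, \cite{lz} construct an interpolating polynomial of degree $\log_2 k$ and coefficient norm $k^{O(\log r)}$.
The polynomial of \cite{dst} has a smaller norm for the relevant $r$, but its degree is $r$.
If only a few coordinates can be read, the distance test is unavailable and $r$ may be of order $k$.
To our knowledge, $k^{O(\log k)}$ has therefore remained the best bound for recovery from marginals of logarithmic order.

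This leaves open whether the quasi-polynomial cost is the price of looking at each sample locally.
We study the question in the model of restricted focus of attention \cite{bdd,css}, where the learner selects at most $w$ coordinates of every sample.
Throughout, logarithms are to base $2$, $k\ge2$, and
\begin{equation}\label{eq:lambda}
\ell=\lfloor\log k\rfloor,\qquad \lambda=\lambda(k,w)=\log\Big(2+\frac{\log k}{\log w}\Big).
\end{equation}

Our {\bf contributions} are as follows.
We first show that for every $w\ge\ell+1$, marginals of order $w$ determine a population with error amplification $k^{O(\lambda)}$ (Theorem \ref{thm:stable}).
At the minimum order this replaces $k^{O(\log k)}$ by $k^{4\log\log k+O(1)}$.
We then give an algorithm that reads $w$ coordinates per sample and needs $k^{O(\lambda)}\epsilon^{-2}n\log(2n/\delta)$ samples for $\ell_1$ error $\epsilon$ and failure probability $\delta$ (Corollary \ref{cor:samples}).
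It assumes neither a known support nor a minimum weight, and it extends to bit flips that are only $w$-wise independent.
Finally, we observe that a learner which fixes the visible coordinates in advance needs $\Omega((n/w)^{\ell+1})$ samples, so adaptivity is essential.
We do not prove that the exponent $\log\log k$ is optimal.
It has the order of the barrier in \cite{wy}, but our estimator is not a partial identification graph, and a polynomial bound for $w=O(\log k)$ remains possible.

\section{Preliminaries}
\label{sec:prelim}

A {\em subcube of width $s$} is a subset of $\{0,1\}^n$ obtained by fixing $s$ coordinates.
For $f:\{0,1\}^n\to\mathbb{R}$, a set $C$ and a real $s\ge0$, write
\[
f(C)=\sum_{x\in C}f(x),\qquad \|f\|_1=\sum_x|f(x)|,\qquad
\|f\|_{(s)}=\max\{|f(C)|: C \text{ a subcube of width at most } s\}.
\]
For $S\subseteq[n]$, the marginal $f_S:\{0,1\}^S\to\mathbb{R}$ is $f_S(a)=\sum_{x:\,x_S=a}f(x)$.
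We call $f$ {\em $k$-sparse} if it has at most $k$ nonzero entries, and {\em $k$-positive} if it has at most $k$ positive entries.
Both properties pass to marginals.
If $P$ is a $k$-sparse distribution and $Q\ge0$ is arbitrary, then $P-Q$ is $k$-positive.
Any $u$ distinct strings remain distinct on some set of at most $u-1$ coordinates: add coordinates one at a time, each of which splits a class of strings not yet distinguished.
All constants hidden in $O(\cdot)$ are absolute.

\begin{definition}[\bf Recovery with $w$ visible coordinates]
Samples are drawn independently from an unknown $k$-sparse distribution $P$ on $\{0,1\}^n$.
The learner reads at most $w$ coordinates of each sample, and each choice may depend on everything read before.
It {\em $(\epsilon,\delta)$-recovers} $P$ if it outputs a distribution $Q$ with $\|Q-P\|_1\le\epsilon$ with probability at least $1-\delta$.
\end{definition}

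{\em High Level Idea.}
Suppose that the population lives on $m$ coordinates.
Passing directly to marginals of order $\log k$ takes a recursion with $m$ branches per step and $\log k$ steps, which costs $m^{\log k}$.
We instead pass to marginals of order about $\sqrt m\log k$.
With this much room, the $m$-way branching is needed only when every branch shrinks the support by a factor $\sqrt m$, and the cost is polynomial.
Each marginal is again a $k$-sparse population, now on far fewer coordinates, so the same reduction applies to it.
One can start from $m$ of order $k$, and after $\log\log k$ square roots only $O(\log^2k)$ coordinates remain.
At that point the direct recursion is affordable.

The successive numbers of coordinates will be
\begin{equation}\label{eq:mj}
m_j=9\Lambda^2(2k)^{2^{-j}}\quad(j\ge0),\qquad\text{where}\quad \Lambda=\log(4k+4).
\end{equation}
They decrease, and satisfy $m_{j+1}=3\Lambda\sqrt{m_j}$, $m_j\ge2$ and $2k\le m_0\le k^{O(1)}$.
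We also set $B=4(k+1)^2$.

\section{Stability of low-order marginals}
\label{sec:stable}

We begin with a single reduction in the number of coordinates, governed by a parameter $b$.
For $b=2$ it is a version of the halving argument of \cite{wy,lz}.
Larger values of $b$ spend width to gain conditioning.

\begin{lemma}[\bf Width versus conditioning]\label{lem:round}
Let $X\subseteq\{0,1\}^d$ be nonempty, and let $m\ge d$ and $2\le b\le 2m+1$ be real.
Put
\[
\alpha=\frac{\log(2m+1)}{\log b},\qquad K=(2m+1)|X|^{\alpha}.
\]
There is a family $\mathcal{C}$ of at most $K$ subcubes, each of width at most $1+\big\lfloor\log|X|/\log\frac{b}{b-1}\big\rfloor$, such that every $f$ that is nonpositive outside $X$ satisfies
\begin{equation}\label{eq:round}
\|f\|_1\le K\max_{C\in\mathcal{C}}|f(C)|.
\end{equation}
The family can be computed from $X$ in time $\poly(K)$.
\end{lemma}
\begin{proof}
We grow a tree of subcubes whose root is $\{0,1\}^d$.
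A node $C$, with $Y=X\cap C$, is of one of three types.
\begin{itemize}
\item[(i)] If $Y=\emptyset$, then $C$ has no children.
\item[(ii)] If some coordinate $i$ takes each of its two values on more than $|Y|/b$ strings of $Y$, pick one such $i$. The children are $C\cap\{x_i=0\}$ and $C\cap\{x_i=1\}$.
\item[(iii)] Otherwise, let $a$ be a coordinatewise majority of $Y$. Then $a\in C$, although possibly $a\notin Y$. The children are $C_i=C\cap\{x_i\ne a_i\}$, for all coordinates $i$ not fixed by $C$. Each contains at most $|Y|/b$ strings of $X$.
\end{itemize}
Since $b\ge2$, every child contains at most $(1-1/b)|Y|$ strings of $X$.
A node at depth $t$ that meets $X$ therefore has $(1-1/b)^t|X|\ge1$, and every other node is a child of such a node.
Width equals depth, which gives the width bound.

Let $\mathcal{C}$ consist of the nodes of types (i) and (iii).
Define $W(C)=1$ for type (i), let $W(C)$ be the sum of $W$ over the two children for type (ii), and let $W(C)=1+2\sum_iW(C_i)$ for type (iii).
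Then $|\mathcal{C}|\le W(\text{root})$.
We claim that
\begin{equation}\label{eq:W}
W(C)\le(2m+1)|Y|^\alpha\qquad\text{whenever } Y\ne\emptyset,
\end{equation}
and argue by induction from the leaves.
For type (ii), both children meet $X$ and they partition $Y$, so \eqref{eq:W} follows from $\alpha\ge1$.
For type (iii), a child that meets $X$ has $W(C_i)\le(2m+1)(|Y|/b)^\alpha=|Y|^\alpha$, and any other child has $W(C_i)=1\le|Y|^\alpha$.
Hence $W(C)\le1+2m|Y|^\alpha$, which proves \eqref{eq:W}.

Now put $\eta=\max_{C\in\mathcal{C}}|f(C)|$.
A second induction shows that $\sum_{x\in C}|f(x)|\le W(C)\eta$ at every node.
For type (i), $f\le0$ on $C$, so the sum equals $|f(C)|\le\eta$.
For type (ii), add the bounds for the two children.
For type (iii), the children cover $C\setminus\{a\}$, so
\[
\sigma:=\sum_{x\in C\setminus\{a\}}|f(x)|\le\sum_iW(C_i)\,\eta
\qquad\text{and}\qquad |f(a)|\le|f(C)|+\sigma\le\eta+\sigma.
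\]
The total is at most $\eta+2\sigma\le W(C)\eta$.
At the root this is \eqref{eq:round}.
Finally, there are fewer nodes of type (ii) than leaves, so the tree has at most $2K$ nodes, and each is processed in time $\poly(m,|X|)$.
\end{proof}

We use two choices of $b$, both with $m\ge2$.
The first is $b=\sqrt{2m+1}$, for which $\alpha=2$.
Since $\ln\frac b{b-1}\ge\frac1b$, the width for $|X|\le B$ is at most
\[
1+2\sqrt{2m+1}\,\ln(2k+2)\le1+2.2(\Lambda-1)\sqrt m\le3\Lambda\sqrt m.
\]
The second is $b=2$. The two choices give
\begin{align}
|X|\le B:&\qquad \text{width at most } 3\Lambda\sqrt m, &&K=(2m+1)|X|^2, \label{eq:wide}\\
|X|\le k:&\qquad \text{width at most } \ell+1, &&K\le(2m+1)k^{\log(2m+1)}. \label{eq:narrow}
\end{align}
The next lemma counts how often \eqref{eq:wide} has to be applied.

\begin{lemma}[\bf Number of rounds]\label{lem:J}
For every $w\ge\ell+1$ there is an integer $0\le J\le O(\lambda)$ such that either $m_J\le w$, or $\log(2m_J+1)=O(\lambda)$.
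\end{lemma}
\begin{proof}
If $w\ge81\Lambda^4$, take the least $J\ge0$ with $2^J\ge2\log(2k)/\log w$.
Then $J=O(\lambda)$, and both factors of $m_J$ in \eqref{eq:mj}, namely $9\Lambda^2$ and $(2k)^{2^{-J}}$, are at most $\sqrt w$.

If $w<81\Lambda^4$, take $J=\lceil\log\log2k\rceil$, so that $m_J\le18\Lambda^2$.
Both $J$ and $\log(2m_J+1)$ are $O(\log\log4k)$.
In this case $\log w=O(\log\log4k)$, and so $\lambda\ge\max\{1,\log(\log k/\log w)\}=\Omega(\log\log4k)$.
\end{proof}

\begin{theorem}[\bf Stability of marginals of order $w$]\label{thm:stable}
Let $w\ge\ell+1$ and $f:\{0,1\}^n\to\mathbb{R}$.
\begin{itemize}
\item[(a)] If $f$ is $2k$-sparse, then $\|f\|_1\le k^{O(\lambda)}\|f\|_{(w)}$.
\item[(b)] If $f$ is $k$-positive, then $\|f\|_1\le n\,k^{O(\lambda)}\|f\|_{(w)}$.
\end{itemize}
\end{theorem}
\begin{proof}
A $2k$-sparse function is $k$-positive up to sign, so we may assume that $f$ is $k$-positive in both parts.
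Consider a subcube $C$ that fixes a set $S$ of at most $m$ coordinates, where $m\ge2$.
Then $|f(C)|\le\|f_S\|_1$.
The marginal $f_S$ is nonpositive outside some nonempty set of at most $k$ strings, so Lemma \ref{lem:round} applies to it.
A subcube of $\{0,1\}^S$ corresponds to a subcube of $\{0,1\}^n$ of the same width and the same mass.
Thus \eqref{eq:wide} and \eqref{eq:narrow} give, for every $j$,
\begin{equation}\label{eq:steps}
\|f\|_{(m_j)}\le(2m_j+1)k^2\,\|f\|_{(m_{j+1})},\qquad
\|f\|_{(m_j)}\le(2m_j+1)k^{\log(2m_j+1)}\|f\|_{(\ell+1)}.
\end{equation}
Take $J$ from Lemma \ref{lem:J}.
Apply the first inequality for $j=0,\dots,J-1$, and then, if $m_J>w$, the second for $j=J$.
As $m_j\le k^{O(1)}$, we obtain
\begin{equation}\label{eq:chain}
\|f\|_{(2k)}\le\|f\|_{(m_0)}\le k^{O(\lambda)}\|f\|_{(w)}.
\end{equation}

For (a), each point of the support is separated from all the others by a subcube of width less than $2k$.
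Hence $\|f\|_1\le2k\|f\|_{(2k)}$.

For (b), let $f(a)>0$, and let $C\ni a$ be a subcube of width at most $k-1$ that excludes all other points where $f$ is positive.
The subcubes $C_i=C\cap\{x_i\ne a_i\}$, for $i$ not fixed by $C$, cover $C\setminus\{a\}$, and $f\le0$ on each.
So $f(a)\le|f(C)|+\sum_i|f(C_i)|\le(n+1)\|f\|_{(k)}$.
It follows that
\[
\|f\|_1=2\sum_{a:\,f(a)>0}f(a)-f(\{0,1\}^n)\le\big(2k(n+1)+1\big)\|f\|_{(k)}.
\]
In both cases \eqref{eq:chain} completes the proof.
\end{proof}

Taking $f=P-Q$, part (a) compares two populations with no dependence on the dimension.
Part (b) compares a population with an {\em arbitrary} distribution, so any method that fits the marginals accurately will recover $P$, whether or not it enforces sparsity.
This is a quantitative form of the neighborliness of marginal polytopes \cite{kahle}.
The linear dependence on $n$ in (b) is needed: the point mass at $0$ and the uniform distribution on the $n$ unit vectors differ by at most $w/n$ on every subcube of width $w$.

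\begin{corollary}[\bf Low-degree interpolation]\label{cor:interp}
Let $X\subseteq\{0,1\}^n$ with $|X|\le2k$, let $g:X\to[-1,1]$, and let $w\ge\ell+1$.
Then $g=\sum_Cc_C\mathbf{1}_C$ on $X$, where $C$ ranges over subcubes of width at most $w$ and $\sum_C|c_C|\le k^{O(\lambda)}$.
\end{corollary}
\begin{proof}
Let $A$ be the factor in Theorem \ref{thm:stable}(a).
Suppose that $g$ lies outside the convex hull of the restrictions of the functions $\pm A\mathbf{1}_C$ to $X$.
A separating hyperplane then gives $f$ supported on $X$ with $\sum_xf(x)g(x)>A\|f\|_{(w)}\ge\|f\|_1$.
This contradicts $|g|\le1$.
\end{proof}

{\em Remarks.}
For $w=\ell+1$ the exponent can be read off \eqref{eq:steps} with $J=\lceil\log\log2k\rceil$.
The factors $2m_j+1$ multiply to at most $(27\Lambda^2)^{J+1}(2k)^2=k^{O(1)}$.
The remaining factors are $k^{2J}$ and at most $k^{\log(36\Lambda^2+1)}$, for a total of $k^{4\log\log k+O(1)}$.

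The proofs of Theorem \ref{thm:stable}(a) and Corollary \ref{cor:interp} also cover $2k+1$ points, with $2k+1$ in place of the factor $2k$.
The indicator of a subcube of width $w$ expands into at most $2^w$ monomials with coefficients $\pm1$.
Hence every function from $u\ge4$ points of the hypercube to $[-1,1]$ has an interpolant of degree $\lfloor\log u\rfloor$ and coefficient norm $u^{O(\log\log u)}$.
Unlike the bound of \cite{lz}, this does not depend on the radius of the point set.

\section{Recovery with an unknown support}
\label{sec:alg}

Theorem \ref{thm:stable} involves about $n^w$ marginals, and the few that matter depend on the unknown support.
A standard way to find the support is to extend a list of prefixes one coordinate at a time, discarding those of small estimated weight \cite{drwy}.
This needs care when the weights can be arbitrarily small.
The mass of a discarded type contaminates later estimates, where it is amplified and may cause a heavier type to be discarded in turn.
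We avoid this by discarding a prefix only when a subcube containing it has been measured to be light.
It is convenient to work first with the following form of access to $P$.

\begin{definition}[\bf $(s,\eta)$-oracle]
Given a subcube $C$ of width at most $s$, an $(s,\eta)$-oracle returns a number within $\eta$ of $P(C)$. The errors may be adversarial.
\end{definition}

We take $\eta\le1/2$ to be known, and answers to have $O(\log(1/\eta))$ bits.
Rounding to this precision changes tolerances by a constant factor.
The first lemma shows that a long list always contains a string that can be safely discarded.
It is close in spirit to bounds on traces of set systems \cite{ams}.

\begin{lemma}[\bf Disjoint identifiers]\label{lem:ids}
Let $L\subseteq\{0,1\}^d$ have exactly $B$ elements, and let $m\ge\max\{d,2\}$.
In time $\poly(m,k)$ one can find $k+1$ pairwise disjoint subcubes of width at most $3\Lambda\sqrt m$, each containing exactly one element of $L$.
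\end{lemma}
\begin{proof}
Let $Y\subseteq L$ with $|Y|\ge2$, and let $v\ge1$ be the largest number of strings of $Y$ taking the minority value in any one coordinate.
All strings of $Y$ except possibly one differ somewhere from a fixed majority string, so $mv\ge|Y|-1$ and $(m+1)v\ge|Y|$.
The corresponding coordinate splits $Y$ into parts $Y_0,Y_1$ in proportions $\theta,1-\theta$, with $\frac1{m+1}\le\theta\le\frac12$.
As $\theta(1-\theta)\ge\frac1{4m}$, we have
\[
\big(\sqrt\theta+\sqrt{1-\theta}\big)^2\ge1+\frac1{\sqrt m}\ge2^{1/\sqrt m}.
\]
With $\gamma=2^{1/(2\sqrt m)}$, this says that
\begin{equation}\label{eq:pot}
\sqrt{|Y|}\le\gamma^{-1}\big(\sqrt{|Y_0|}+\sqrt{|Y_1|}\big).
\end{equation}
Build a decision tree for $L$ from such splits, stopping at singletons or at depth $s=\lceil2\Lambda\sqrt m\rceil\le3\Lambda\sqrt m$.
Note that $\gamma^s\ge4(k+1)$.
Let $N_1$ be the number of singleton leaves.
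All other leaves have depth $s$, so iterating \eqref{eq:pot} gives
\[
2(k+1)=\sqrt B\le\sum_{\text{leaves } Y}\gamma^{-\mathrm{depth}(Y)}\sqrt{|Y|}\le N_1+\gamma^{-s}B\le N_1+k+1.
\]
Hence $N_1\ge k+1$, and distinct leaves are disjoint subcubes.
\end{proof}

The next two lemmas are the algorithmic counterparts of the two inequalities in \eqref{eq:steps}.
In both, the error of the simulated oracle is {\em linear} in the error of the given one, which allows them to be composed.

\begin{lemma}[\bf Simulating one round]\label{lem:sim}
There is $A=k^{O(1)}$ such that, for every $j\ge0$, a call to an $(m_j,A\eta)$-oracle can be answered using at most $A$ calls to an $(m_{j+1},\eta)$-oracle and time $\poly(k,\log(1/\eta))$.
\end{lemma}
\begin{proof}
Write $m=m_j$.
Suppose that the query fixes a set $S$ of $d\le m$ coordinates, which we order arbitrarily, and let $R=P_S$.
It suffices to compute $Q$ with $\|Q-R\|_1\le A\eta$.

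We first build lists $L_t\subseteq\{0,1\}^t$ with $1\le|L_t|<B$, starting from the empty string.
To form $L_t$, take both extensions of every string in $L_{t-1}$.
While the list has at least $B$ elements, apply Lemma \ref{lem:ids} to any $B$ of them and query the resulting $k+1$ subcubes.
They are disjoint and $R$ is $k$-sparse, so one has mass zero, and hence some answer is at most $\eta$.
Delete the string identified by a subcube with such an answer.
That subcube has mass at most $2\eta$, and it contains all extensions of the deleted string.
There are at most $B$ deletions for each $t$, and at most $mB(k+1)$ calls in all.

Let $L=L_d$.
A string outside $L$ has a deleted prefix, so its mass is at most $2\eta$.
At most $k$ strings have any mass, and therefore
\begin{equation}\label{eq:missing}
R(\{0,1\}^d\setminus L)\le2k\eta.
\end{equation}

Next, take the family $\mathcal{C}$ of Lemma \ref{lem:round} for $X=L$, with the parameters in \eqref{eq:wide}.
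It has at most $(2m+1)B^2$ members, of width at most $m_{j+1}$.
Query each $C\in\mathcal{C}$ to get an answer $\hat R(C)$, and use linear programming to find $Q$ supported on $L$ with
\begin{equation}\label{eq:lp}
Q\ge0,\qquad |Q(C)-\hat R(C)|\le(2k+1)\eta\quad\text{for all } C\in\mathcal{C}.
\end{equation}
By \eqref{eq:missing}, the restriction of $R$ to $L$ is feasible.
For any solution, $f=Q-R$ is nonpositive outside $L$ and satisfies $|f(C)|\le(2k+2)\eta$ on $\mathcal{C}$.
Lemma \ref{lem:round} gives $\|Q-R\|_1\le(2m+1)B^2(2k+2)\eta$.
Since $m\le m_0\le k^{O(1)}$, the claim follows.
\end{proof}

\begin{lemma}[\bf Simulating the last round]\label{lem:last}
For $m\ge2$ there is $A'=k^{O(\log(2m+1))}$ such that a call to an $(m,A'\eta)$-oracle can be answered using at most $A'$ calls to an $(\ell+1,\eta)$-oracle and time $\poly(A',\log(1/\eta))$.
\end{lemma}
\begin{proof}
Define $S$, $d$ and $R$ as before.
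Let $\mathcal{C}$ be the family of all subcubes of $\{0,1\}^S$ of width at most $\ell+1$.
There are at most $(2m+1)^{\ell+1}$ of them, and we query each once.
Call a subcube {\em heavy} if its answer exceeds $\eta$.
A heavy subcube has positive mass, and every other member of $\mathcal{C}$ has mass at most $2\eta$.

Let $L_t$ consist of the strings $a\in\{0,1\}^t$ such that $\{x:x_T=a_T\}$ is heavy for every set $T$ of at most $\ell+1$ of the first $t$ coordinates.
The list $L_t$ cannot realize all patterns on $\ell+1$ coordinates, since that would give $2^{\ell+1}>k$ disjoint subcubes of positive mass.
By the Sauer--Shelah lemma \cite{sauer}, a subset of $\{0,1\}^t$ with this property has at most $\sum_{i\le\ell}\binom ti\le(m+1)^\ell$ elements.
Every string in $L_t$ extends one in $L_{t-1}$, so all the lists can be computed in time $(2m+1)^{O(\log k)}$.

The list $L=L_d$ contains every string of mass greater than $2\eta$, so \eqref{eq:missing} holds and \eqref{eq:lp} has a solution $Q$ supported on $L$.
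This time we apply Lemma \ref{lem:round} to $f=R-Q$, which is nonpositive outside $X=\mathrm{supp}(R)$.
The algorithm does not know $X$, but by \eqref{eq:narrow} every subcube required by the lemma belongs to $\mathcal{C}$.
Hence $\|Q-R\|_1\le(2m+1)k^{\log(2m+1)}(2k+2)\eta$.
\end{proof}

\begin{theorem}[\bf Recovery from approximate marginals]\label{thm:oracle}
Let $w\ge\ell+1$ and let $P$ be a $k$-sparse distribution on $\{0,1\}^n$.
A deterministic algorithm makes at most $n\,k^{O(\lambda)}$ calls to a $(w,\eta)$-oracle, runs in time $k^{O(\lambda)}\poly(n,\log(1/\eta))$, and outputs a $k$-sparse $Q\ge0$ with
\[
\|Q-P\|_1\le k^{O(\lambda)}\eta.
\]
\end{theorem}
\begin{proof}
Take $J$ from Lemma \ref{lem:J}.
If $m_J\le w$, we already have an oracle of width $m_J$.
Otherwise Lemma \ref{lem:last} provides one, with $A'=k^{O(\lambda)}$.
Now apply Lemma \ref{lem:sim} for $j=J-1,\dots,0$.
Numbers of calls and losses in tolerance multiply.
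We obtain a $(2k,\eta')$-oracle with $\eta'=k^{O(\lambda)}\eta$, each call to which costs $k^{O(\lambda)}$ calls to the given oracle.
(If $\eta'>1/2$, the output $Q=0$ suffices.)

We build lists $L_t\subseteq\{0,1\}^t$ of size at most $k$ for $t\le n$, again starting from the empty string.
The at most $2k$ extensions of $L_{t-1}$ are distinct on some set of fewer than $2k$ coordinates.
Fixing those coordinates assigns pairwise disjoint subcubes to the extensions.
Query these subcubes, and let $L_t$ consist of the extensions whose answer exceeds $\eta'$.
Their subcubes have positive mass, so $|L_t|\le k$.
As in \eqref{eq:missing}, the mass outside $L_n$ is at most $2k\eta'$.

For $a\in L_n$, let $Q(a)$ be the last answer received for $a$, and set $Q=0$ elsewhere.
The last subcubes are disjoint, and each contains just one string of $L_n$.
Hence $\sum_{a\in L_n}|Q(a)-P(a)|\le k\eta'+2k\eta'$, and $\|Q-P\|_1\le5k\eta'$.
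\end{proof}

\begin{corollary}[\bf Sample size with $w$ visible coordinates]\label{cor:samples}
Let $w\ge\ell+1$ and $\epsilon,\delta\in(0,1)$.
Every $k$-sparse distribution on $\{0,1\}^n$ can be $(\epsilon,\delta)$-recovered with $w$ visible coordinates from
\begin{equation}\label{eq:N}
N=k^{O(\lambda)}\,\frac{n\log(2n/\delta)}{\epsilon^2}
\end{equation}
samples, in time $\poly(N)$.

Suppose instead that the learner reads coordinates of $x\oplus e$, where $x\sim P$ and $e$ is independent of $x$.
Assume that any $w$ bits of $e$ are independent, each equal to $1$ with probability $(1-\mu)/2$ for a known $\mu\in(0,1]$.
Then the same conclusion holds with $\mu^{-2w}N$ in place of $N$.
\end{corollary}
\begin{proof}
The first statement is the case $\mu=1$ of the second.
To answer a query $C=\{x:x_S=a\}$ with $|S|\le w$, read the coordinates in $S$ of fresh samples $y=x\oplus e$, and average
\[
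Z=\prod_{i\in S}\frac{1+\mu^{-1}(-1)^{y_i+a_i}}2.
\]
Given $x$, the factors are independent with means $\mathbf{1}[x_i=a_i]$.
So $\mathbb{E}Z=P(C)$, and $|Z|\le\mu^{-w}$.
Choose $\eta=\epsilon k^{-O(\lambda)}$ so that the error in Theorem \ref{thm:oracle} is at most $\epsilon/2$, and let $T=nk^{O(\lambda)}$ bound the number of calls.
By Hoeffding's inequality, $O(\mu^{-2w}\eta^{-2}\log(2T/\delta))$ samples make an answer accurate to $\eta$, except with probability $\delta/T$ conditionally on the past.
A union bound covers all the calls.
Finally, rescaling $Q$ to have mass one moves it by $|1-\|Q\|_1|\le\epsilon/2$.
\end{proof}

{\em Remarks.}
At the minimum budget $w=\ell+1$, the dependence on $k$ in \eqref{eq:N} is $k^{O(\log\log k)}$.
For $w=k^{\beta}$ with $0<\beta\le1$ it is $k^{O(\log(2/\beta))}$, a polynomial for each fixed $\beta$.
With bit flips and $w=\ell+1$ it is $k^{O(\log\log k+\log(1/\mu))}$.
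For constant $\mu$ this matches \cite{lz}, while reading only $\ell+1$ bits per sample and allowing arbitrary dependence in the noise beyond order $\ell+1$.
Since oracle errors may be adversarial, Theorem \ref{thm:oracle} also covers a source that is only known to be within $\ell_1$ distance $\rho$ of a $k$-sparse distribution, with additional error $k^{O(\lambda)}\rho$.

Larger alphabets are handled by writing each symbol in binary.
A ranking of $q$ items is a string of $\binom q2$ pairwise comparisons.
Mao and Wu \cite{maowu} recover a mixture of $k$ rankings from the exact distributions of groups of $\ell+1$ comparisons.
Corollary \ref{cor:samples} does so from $k^{O(\log\log k)}\epsilon^{-2}q^2\log(q/\delta)$ respondents, each asked at most $\ell+1$ comparisons.

\section{Lower bounds}
\label{sec:lower}

The algorithm requires $w\ge\ell+1$, and it chooses the visible coordinates using earlier samples.
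The standard parity example shows that both features are needed.

\begin{lemma}[\bf Budget and adaptivity]\label{lem:parity}
Let $n\ge\ell+1$, and consider a learner that $(1/2,1/3)$-recovers every $k$-sparse distribution from $N$ samples with $w\le n$ visible coordinates.
Then $w\ge\ell+1$.
If the visible sets are chosen independently of the data, possibly at random, then $N\ge\frac13(n/w)^{\ell+1}$.
\end{lemma}
\begin{proof}
For a set $I$ of $\ell+1$ coordinates, let $P_I^+$ and $P_I^-$ be uniform on the strings that vanish outside $I$ and have even and odd weight, respectively.
Their supports are disjoint and have size $2^\ell\le k$, so no output is within $1/2$ of both.
They give equal mass to every subcube that leaves some coordinate of $I$ free.
If $w\le\ell$, the observations therefore have the same law under both, and the learner fails on one of them with probability at least $1/2$.

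For the second claim, draw $I$ and the sign uniformly.
A given visible set contains $I$ with probability at most $\binom w{\ell+1}/\binom n{\ell+1}\le(w/n)^{\ell+1}$.
If no visible set contains $I$, the observations are independent of the sign.
The success probability is thus at most $\frac12+\frac N2(w/n)^{\ell+1}$, and this must be at least $\frac23$.
\end{proof}

For example, when $n=k$ and $w=\lceil\sqrt k\rceil$, random masks need $k^{\Omega(\log k)}$ samples, while Corollary \ref{cor:samples} needs $k^{O(1)}$.
Our last result shows that, for $w=O(\log k)$, any further reduction in the order of the exponent must come with an improvement of Theorem \ref{thm:stable}.

\begin{lemma}[\bf Learning implies stability]\label{lem:converse}
Suppose that $N\ge1$ samples suffice to $(1/2,1/3)$-recover every $k$-sparse distribution on $\{0,1\}^k$ with $w$ visible coordinates.
Then every $k$-sparse $f$, in any dimension, satisfies $\|f\|_1\le12\cdot2^wN\,\|f\|_{(w)}$.
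\end{lemma}
\begin{proof}
Passing to a marginal that separates the support preserves $\|f\|_1$ and does not increase $\|f\|_{(w)}$.
After padding with zero coordinates, we may assume that $n=k$.
Normalize so that $\|f\|_1=1$, and put $\eta=\|f\|_{(w)}$.
There is nothing to prove if $\eta>1/2$.

Otherwise write $f=uP-vQ$, where $P$ and $Q$ are distributions with disjoint supports and $u+v=1$.
Then $|u-v|\le\eta$, so $u,v\ge1/4$.
For every subcube $C$ of width at most $w$,
\[
u\,|P(C)-Q(C)|\le|f(C)|+|u-v|\,Q(C)\le2\eta.
\]
Given the past and the learner's randomness, reading one sample has at most $2^w$ outcomes, each of which is such a subcube.
The two laws of the outcome are therefore within total variation $2^{w+2}\eta$.
By coupling sample by sample, the laws of all the observations are within $2^{w+2}N\eta$.
The learner distinguishes $P$ from $Q$ with probability at least $2/3$, so this quantity is at least $1/3$.
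\end{proof}

{\em Remarks.}
By Lemma \ref{lem:converse} and the proof of Corollary \ref{cor:interp}, a learner with polynomial sample size and $w=O(\log k)$ would give interpolants of polynomial coefficient norm on all point sets.
Apply this to the membership vectors of a family of $n$ sets whose Venn diagram has $k$ regions.
The indicator of the union would then be a linear combination of indicators of intersections, with coefficients of total absolute value $k^{O(1)}$.
We are not aware of such a bound.
Goaoc et al.\ \cite{gmpst} construct formulas of this kind with $k^{O(\log^2n)}$ terms and coefficients $\pm1$, and show that the total absolute value must sometimes be nearly quadratic in $k$.
Corollary \ref{cor:interp} gives total absolute value $k^{O(\log\log k)}$ with real coefficients.

\section{Conclusion}
\label{sec:con}

We showed that a population of $k$ types can be learned from the minimum possible number of coordinates per sample, with a dependence on $k$ of $k^{O(\log\log k)}$ in both samples and time.
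The $k^{O(\log k)}$ cost of earlier local methods is therefore avoidable, provided that the visible coordinates are chosen adaptively.
The proof shrinks the set of coordinates in $O(\log\log k)$ rounds, each of which loses only a polynomial factor.
Whether these losses can really accumulate, or whether a polynomial bound holds at logarithmic width, is left open.

\begin{thebibliography}{99}

\bibitem{ams} N.~Alon, G.~Moshkovitz and N.~Solomon. Traces of hypergraphs. {\em Journal of the London Mathematical Society}, 2019.

\bibitem{bdd} S.~Ben-David and E.~Dichterman. Learning with restricted focus of attention. {\em Journal of Computer and System Sciences}, 1998.

\bibitem{css} N.~Cesa-Bianchi, S.~Shalev-Shwartz and O.~Shamir. Efficient learning with partially observed attributes. In {\em ICML}, 2010.

\bibitem{dos} A.~De, R.~O'Donnell and R.~A.~Servedio. Sharp bounds for population recovery. {\em Theory of Computing}, 16(6), 2020.

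\bibitem{dst} A.~De, M.~Saks and S.~Tang. Noisy population recovery in polynomial time. In {\em FOCS}, 2016.

\bibitem{drwy} Z.~Dvir, A.~Rao, A.~Wigderson and A.~Yehudayoff. Restriction access. In {\em ITCS}, 2012.

\bibitem{gmpst} X.~Goaoc, J.~Matou\v{s}ek, P.~Pat\'ak, Z.~Safernov\'a and M.~Tancer. Simplifying inclusion--exclusion formulas. {\em Combinatorics, Probability and Computing}, 2015.

\bibitem{kahle} T.~Kahle. Neighborliness of marginal polytopes. {\em Beitr\"age zur Algebra und Geometrie}, 2010.

\bibitem{kearns} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire and L.~Sellie. On the learnability of discrete distributions. In {\em STOC}, 1994.

\bibitem{lz} S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. In {\em STOC}, 2015.

\bibitem{maowu} C.~Mao and Y.~Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. {\em Annals of Statistics}, 2022.

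\bibitem{ms} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In {\em FOCS}, 2013.

\bibitem{psw} Y.~Polyanskiy, A.~T.~Suresh and Y.~Wu. Sample complexity of population recovery. In {\em COLT}, 2017.

\bibitem{sauer} N.~Sauer. On the density of families of sets. {\em Journal of Combinatorial Theory, Series A}, 1972.

\bibitem{wy} A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. In {\em FOCS}, 2012. Journal version in {\em Machine Learning}, 2016.

\end{thebibliography}

\end{document}
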